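# A Short Proof of the Consistency of Cross Validation for Comparing Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that hold-out cross validation selects the wrong density estimator by taking the expectation of one pointwise inequality. This gives a short proof of the consistency theorem of Lian (2007), in corrected form. We show that the statement printed there is false, and that the condition we add is sharp. The argument covers every case in which the original proof is valid, and it yields the corollary for two procedures with one assumption removed.

*Key words:* Density estimation, Cross validation, Hellinger affinity, Kullback-Leibler divergence

## 1 Introduction

Cross validation (CV) chooses among statistical procedures by fitting them on one part of a sample and scoring them on the rest. It is called consistent if it finds the best procedure with probability tending to one. Whether it does so depends on how the sample is divided. For linear regression, Shao (1993) found that almost all the observations must be reserved for scoring. Yang (2007) showed that much less is needed when one of the competing regression estimators has a nonparametric rate, and Yang (2006) treated classification.

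In density estimation the natural score is the likelihood of the held-out data. Van der Laan et al. (2004) studied the risk of the resulting selector for candidates bounded away from zero and infinity. Lian (2007) stated a consistency theorem that allows a growing number of candidates and unbounded likelihood ratios. Its proof sets separate thresholds for the best candidate and for its rivals. The first is handled by Chebyshev's inequality, the others by a tail inequality of Wong and Shen (1995), and the estimates are combined by a union bound.

In this note we replace those steps by one pointwise inequality, integrated once. The proof uses no thresholds or tail inequalities, and it gives an explicit error bound. Its main device is Jensen's inequality applied to the logarithm of a sum of square-rooted likelihood ratios. This is borrowed from Li's (1999) proof of the resolvability bound, a type of risk bound that goes back to Barron and Cover (1991); see also Kolaczyk and Nowak (2004, Theorem 7) and Brinda and Klusowski (2018, Theorem II.1). That risk bound implies consistency when the best loss is negligible compared with the others, but not when it is smaller only by a constant factor. To reach the latter case, we center the log likelihood ratio of the best candidate and keep only the event of a wrong selection.

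Theorem 1 of Lian (2007) cannot be proved exactly as printed. Its Chebyshev step is incorrectly normalized, and Proposition 4 below is a counterexample to the statement itself. We therefore add one condition, which holds automatically in the applications discussed in that paper. Our comments refer to the arXiv text; we have not compared it with the journal version.

## 2 Consistency result

Let $X_1,\dots,X_n$ be i.i.d. with law $P_0$ and density $p_0$. Put $X^1=(X_1,\dots,X_{n_1})$, $X^2=(X_{n_1+1},\dots,X_n)$ and $n_2=n-n_1$. Applied to $X^1$, the $m_n\ge2$ competing procedures return densities $\hat p_i=\hat p_i^{(n_1)}$. CV selects the one that maximizes $\hat p_i(X^2)=\prod_{k>n_1}\hat p_i(X_k)$. The first procedure is the one we hope to select. Counting ties as failures, the failure event is
$$F=\{\hat p_i(X^2)\ge \hat p_1(X^2)\text{ for some } i>1\}.$$

We use the discrepancies
$$d_H^2(p_0,p)=\int(\sqrt{p_0}-\sqrt p)^2,\qquad d_K(p_0,p)=\int p_0\log\frac{p_0}{p},\qquad V(p_0,p)=\int p_0\Big(\log\frac{p_0}{p}\Big)^2 .$$
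Suppressing the dependence on $n$, we write
$$v_i=d_H(p_0,\hat p_i),\qquad v=\min_{i>1}v_i,\qquad K=d_K(p_0,\hat p_1),\qquad s=V(p_0,\hat p_1).$$
Lian (2007) assumes throughout that $d_K\le Md_H^2$ for a constant $M$. We assume this only for the first procedure, that is, $K\le Mv_1^2$.

**Theorem 1.** *Whenever $K<v^2$,*
$$P_0(F\mid X^1)\le\frac{2\log m_n+\min\{\sqrt{n_2s},\;n_2K+1\}}{n_2(v^2-K)}. \tag{2.1}$$
*In particular, $P_0(F\mid X^1)\to0$ under the following conditions:*

*(1) $n_1\to\infty$ and $n_2\to\infty$;*

*(2) $n_2v^2\to\infty$ and $\log m_n=o(n_2v^2)$;*

*(3) $Mv_1^2+s\,t_{n_2}<cv^2$ for some constant $0<c<1$ and some $t_n>0$ with $nt_n\to\infty$;*

*(4) $\min\{\sqrt{s/n_2},\;v_1^2\}=o(v^2)$.*

**Remark 2.** Conditions (1)–(3) are those of Lian (2007), and (4) is the correction. The quantities involved depend on $X^1$, and the limit is asserted for every realization along which the conditions hold. From (3) the proof uses only $K\le cv^2$.

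**Proof.** Fix $X^1$ and let $E$ denote expectation over $X^2$. Set $L_i=\hat p_i(X^2)/p_0(X^2)$ and
$$Z=1+e^{n_2v^2/2}\sum_{i>1}\sqrt{L_i},\qquad D=-\log L_1-n_2K .$$
On $F$ we have $Z\ge e^{n_2v^2/2}\sqrt{L_1}$, which says that $n_2(v^2-K)\le 2\log Z+D$. Since $Z\ge1$ always,
$$n_2(v^2-K)\,\mathbf 1_F\le 2\log Z+D^+. \tag{2.2}$$

Now take expectations. By independence, $E\sqrt{L_i}=(1-v_i^2/2)^{n_2}\le e^{-n_2v^2/2}$ for $i>1$, so
$$E\log Z\le\log EZ\le\log m_n .$$
The variable $D$ is a sum of $n_2$ independent centered terms, each of variance at most $s$, and $-D\le n_2K+L_1$. Hence
$$ED^+\le\sqrt{ED^2}\le\sqrt{n_2s}\qquad\text{and}\qquad ED^+=E(-D)^+\le n_2K+EL_1\le n_2K+1 .$$
This proves (2.1). Its denominator is at least $(1-c)n_2v^2$ by (3), and its numerator is $o(n_2v^2)$ by (2) and (4). $\square$

**Remark 3.** Write $t=t_{n_2}$ and suppose $s>0$, since otherwise (4) is trivial. The original proof considers the event $W=\{D\ge n_2st\}$ and claims that its probability is at most $1/(n_2t)$. Chebyshev's inequality gives $1/(n_2st^2)$ instead. Each natural repair of this step forces $s/(n_2v^4)\to0$, and so falls under Theorem 1.

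(a) One may require $n_2st^2\to\infty$. Since $st<v^2$ by (3), we get $s/(n_2v^4)<1/(n_2st^2)\to0$.

(b) One may replace $st$ by $\sqrt{st}$ in both $W$ and (3), which makes the claimed bound correct. Then $s/(n_2v^4)<1/(n_2t)\to0$.

(c) One may assume $s=O(v_1^2)$, as Lian does in applying the theorem. Then $s/(n_2v^4)=O(1/(n_2v^2))\to0$ by (2) and (3). This includes bounded ratios: if $p_0/\hat p_1\le C$ with $C\ge1$, then $s\le4Cv_1^2$, because $|\log r|\le2\sqrt C\,|\sqrt r-1|$ for $r\ge1/C$. Kaji (2026, Theorem 2) characterizes when $s=O(v_1^2)$.

More generally, suppose that $P_0(W\mid X^1)\to0$ for any reason at all. By (2.2) and (3),
$$(1-c)n_2v^2\,\mathbf 1_{F\setminus W}\le2\log Z.$$
Taking expectations and using (2) gives $P_0(F\mid X^1)\to0$ without (4). Thus (2.2) covers every case in which the original argument can be completed.

We next show that (1)–(3) alone do not suffice. The mechanism is the familiar sensitivity of the likelihood to one observation in a region where a candidate is very small (see, e.g., Hall (1987), Birgé (2006) and Suresh (2020)). The point of the example is that this can happen even under (3) and $d_K\le Md_H^2$.

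**Proposition 4.** *Let $0<\epsilon<1/11$ and $n_1=n_2=N$, and let $a=a_N>0$ satisfy $a\to0$ and $Na^2\to\infty$. There are a density $p_0$ and two procedures such that, for large $N$, both satisfy $d_K(p_0,\hat p_i)\le7d_H^2(p_0,\hat p_i)$ and conditions (1)–(3) hold with $M=7$, but*
$$P_0\big(\hat p_2(X^2)>\hat p_1(X^2)\mid X^1\big)\ge\tfrac12(1-e^{-\epsilon}).$$
*Moreover $v\sim a/2$, $\;v_1^2/v^2\to\epsilon$ and $\sqrt{s/N}/v^2\to4\sqrt\epsilon$.*

**Proof.** Let $p_0$ be uniform on $[-1,1]$. Let $\sigma(x)$ be the sign of $x$, and let $h$ be the indicator of $[-\epsilon/N,\epsilon/N]$. Under $P_0$, $\sigma$ is a fair sign and $h$ is an independent Bernoulli$(\epsilon/N)$ variable. Put $b=\sqrt\epsilon\,a$, and let the procedures return, whatever $X^1$ may be,
$$\hat p_1=p_0\,\frac{e^{b\sigma}}{\cosh b}\,\frac{e^{-Na^2h}}{z},\qquad \hat p_2=p_0\,\frac{e^{a\sigma}}{\cosh a},$$
where $z=\int p_0e^{-Na^2h}\in[1-\epsilon/N,\,1]$. Both are densities.

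Let $\rho(u)=\cosh(u/2)/\sqrt{\cosh u}=1-u^2/8+O(u^4)$. Then $\int\sqrt{p_0\hat p_2}=\rho(a)$ and $\int\sqrt{p_0\hat p_1}=\rho(b)(1+O(1/N))$. Since $1/N=o(a^2)$,
$$v^2\sim\frac{a^2}4,\qquad d_K(p_0,\hat p_2)=\log\cosh a\sim\frac{a^2}2,$$
$$v_1^2\sim\frac{\epsilon a^2}4,\qquad K=\log\cosh b+\epsilon a^2+\log z\sim\frac{3\epsilon a^2}2,$$
$$s=K^2+b^2+N^2a^4\,\frac\epsilon N\Big(1-\frac\epsilon N\Big)\sim\epsilon Na^4 .$$
This gives the stated asymptotics and condition (2). The two ratios $d_K/d_H^2$ tend to $2$ and $6$, so $M=7$ is admissible. With $t_N=1/(Na^2)$ we have $Nt_N\to\infty$ and $(7v_1^2+st_N)/v^2\to11\epsilon$. Hence (3) holds for any $c\in(11\epsilon,1)$.

Let $T=\sum_{k>N}\sigma(X_k)$ and $B=\sum_{k>N}h(X_k)$. These are independent and $T$ is symmetric, so
$$P_0(T\ge0,\ B\ge1)\ge\tfrac12\big(1-(1-\epsilon/N)^N\big)\ge\tfrac12(1-e^{-\epsilon}).$$
On this event, the inequalities $z^N\ge1-\epsilon$, $\cosh b\ge1$ and $\cosh a\le e^{a^2/2}$ give
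$$\frac{\hat p_2(X^2)}{\hat p_1(X^2)}=e^{(a-b)T+Na^2B}\Big(\frac{z\cosh b}{\cosh a}\Big)^N\ge(1-\epsilon)\,e^{Na^2/2},$$
which exceeds $1$ for large $N$. $\square$

**Remark 5.** Since $\epsilon$ may be arbitrarily small, the $o(v^2)$ in (4) cannot be relaxed to an upper bound $\delta v^2$ for any fixed $\delta>0$. This is so at every rate $v\to0$ permitted by (2). If instead $v$ stays away from zero, then (3) gives $s/(n_2v^4)<1/(n_2t_{n_2}v^2)\to0$, so (4) is automatic and the original statement holds unchanged.

We finish with the unconditional result for two procedures, using the following notions from Yang (2007) and Lian (2007).

**Definition 6.** Procedure 1 is *asymptotically better* than procedure 2 if $d_H(p_0,\hat p_1^{(n)})/d_H(p_0,\hat p_2^{(n)})\to0$ in probability. Procedure $i$ has *exact rate* $r_{n,i}$ if $d_H(p_0,\hat p_i^{(n)})/r_{n,i}$ and its reciprocal are both bounded in probability.

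**Corollary 7.** *Let two procedures have exact rates $r_{n,1}$ and $r_{n,2}$, the first being asymptotically better. If $n_1,n_2\to\infty$ and $\sqrt{n_2}\max(r_{n_1,1},r_{n_1,2})\to\infty$, then $P_0(F)\to0$.*

**Proof.** With probability tending to one, $v=\max(v_1,v_2)$. Hence $n_2v^2\to\infty$ in probability. Also $K/v^2\le Mv_1^2/v^2\to0$ in probability. By (2.1), $P_0(F\mid X^1)\to0$ in probability, and bounded convergence finishes the proof. $\square$

**Remark 8.** The corresponding corollary in Lian (2007) also assumes $V=O(d_K)$ for both procedures, which is unnecessary. If the slower rate is $n^{-\alpha}$, the requirement on the split is $n_2/n_1^{2\alpha}\to\infty$. For $\alpha<1/2$ the evaluation data may therefore be a vanishing fraction of the sample.

## 3 Conclusions

The consistency of hold-out likelihood selection follows from the single inequality (2.2). In expectation, the rivals together contribute at most $2\log m_n$, and the best candidate contributes only the fluctuation of its own log likelihood ratio. Condition (3) does not control that fluctuation, and condition (4) supplies what is missing. We have treated a single split with $n_2\to\infty$. The question about leave-one-out CV raised in Lian (2007) is not addressed by this argument.
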